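# The variance of respondent-driven sampling by conditioning on the seed

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Goel and Salganik showed that the variance of respondent-driven sampling (RDS) estimates can decay more slowly than the reciprocal of the sample size. Their theorem concerns sampling with replacement from a network of two equal groups, with a uniformly chosen seed, a complete binary recruitment tree, and second eigenvalue greater than $\sqrt2/2$. We give a short, self-contained proof. Splitting the sample at the seed and expanding one square yields the exact variance, and a termwise comparison with a geometric series yields both bounds. No diagonalization or counting of paths is needed. We obtain the original constants at every tree height, after restoring a square that is missing from the stated lower bound. The same comparison removes the logarithm from the upper bound.

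KEY WORDS: design effect; hidden populations; multiple recruitment; respondent-driven sampling; tree-indexed Markov chains

## 1. INTRODUCTION

Many of the populations at greatest risk for HIV cannot be listed, and so cannot be surveyed by conventional means. Respondent-driven sampling (RDS) reaches them by asking participants to enroll their own contacts [1]. By 2015 the method had been used in more than 460 studies in 69 countries [2]. Because recruits tend to resemble their recruiters, however, an RDS sample can be much less informative than its size suggests.

Goel and Salganik quantified this loss for a population with two weakly connected groups [3, Theorem 4.2]. If every participant recruits two others and the bottleneck is tight enough, the variance of the prevalence estimate decays like a power of the sample size $n$ that is slower than $1/n$, provided the groups differ in prevalence. Their proof diagonalizes the transition matrix, computes the covariance of each pair of participants, and expresses the variance through the number of pairs at each distance in the recruitment tree. It then estimates those numbers and sums the resulting series. Rohe extended the phenomenon, up to logarithmic factors, to reversible chains on Galton–Watson trees [4]. His argument also rests on a spectral decomposition and the distribution of distances.

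This paper proves the theorem of Goel and Salganik without considering pairs of participants. A sample consists of the seed and two smaller samples of the same kind, which are independent once the seed is known. Squaring the sum of these three parts gives a first-order recursion for the variance, and the theorem follows from one two-sided estimate of its increments.

Conditioning on the root is a standard device. It is used to analyze the last generation in broadcasting on trees (see [5], and [6] for background), where the threshold $\sqrt2/2$ goes back to Kesten and Stigum [7]. Zhang *et al.* use the conditional variance formula in an RDS example with slowly decaying variance [8, Appendix B.3]. Moreover, when infection coincides with group membership, the variance is a multiple of the susceptibility of the Ising model on a Cayley tree. Its divergence is classical [9, 10], and closed forms have been obtained by differentiating recursions for the partition function (see [11]). We therefore do not claim the device, the threshold, or the existence of an exact formula as new. Our contribution is the short route from the RDS model to the full finite-sample inequalities.

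Section 2 describes the model, and Section 3 states the results. Section 4 compares the argument with earlier ones. The complete proofs are in Appendix A, and use no result from the works above. Appendix B explains why the lower bound in [3] needs a typographical correction.

## 2. RDS ON THE TWO-GROUP MODEL

### 2.1. The network

A population of $N$ individuals is split into groups $A$ and $B$, each of size $N/2$. The proportions infected in the two groups are $p_A$ and $p_B$, so the overall prevalence is $p=(p_A+p_B)/2$. For a fixed $0<c<\frac12$, individual $x$ recruits individual $y$ with probability

$$K(x,y)=\begin{cases}2(1-c)/N, & x,y\text{ in the same group}\\ 2c/N, & x,y\text{ in different groups}\end{cases}\tag{1}$$

In words, a recruit is uniform on the recruiter's group with probability $1-c$, and uniform on the other group with probability $c$. We write

$$\beta=1-2c$$

This is the second largest eigenvalue of $K$, denoted $\beta_1$ in [3].

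### 2.2. The recruitment procedure

The seed $X_0$ forms wave 0 and is drawn from the uniform distribution, which is stationary because $K$ is symmetric. Each member of waves $0,\dots,H-1$ makes two recruitments, with replacement. Given the earlier waves, the members of a new wave are independent, and a recruit of $x$ has distribution $K(x,\cdot)$.

We call the result a *sample of height $H$*. Its recruitment tree is the complete binary tree with $n=2^{H+1}-1$ nodes. Since the stationary distribution is uniform, the RDS estimator $\hat p$ is the fraction of the $n$ participants who are infected.

## 3. EFFECTS OF ADDITIONAL WAVES

Independent uniform draws would give $\hat p$ variance $(p-p^2)/n$. The excess over this value is a sum with one term for each wave after the seed.

**Lemma 3.1**

For a sample of height $H\ge1$ and any $0<\beta<1$,

$$\operatorname{Var}(\hat p)=\frac{p-p^2}{n}+\frac{(p_A-p_B)^2(n+1)}{4n^2}\sum_{h=1}^H\frac{m_h(m_h+2)}{2^h}\tag{2}$$

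where $m_h=\beta+2\beta^2+\dots+2^{h-1}\beta^h$.

The number $m_h$ measures the influence of the seed on one branch of a sample of height $h$. When the bottleneck is tight, $m_h$ is comparable to $(2\beta)^h$. The $h$th term of (2) is then comparable to $(2\beta^2)^h$.

**Theorem 3.1**

For a sample of height $H\ge1$ with $\sqrt2/2\le\beta<1$,

$$\frac{(p_A-p_B)^2}{8n}\sum_{h=1}^H(2\beta^2)^h\;\le\;\operatorname{Var}(\hat p)-\frac{p-p^2}{n}\;\le\;\frac{(p_A-p_B)^2}{n}\sum_{h=1}^H(2\beta^2)^h$$

The threshold $\beta=\sqrt2/2$ is thus the point at which the ratio of a geometric series reaches 1. Summing the series gives the theorem of Goel and Salganik.

**Theorem 3.2** (Goel and Salganik [3, Theorem 4.2])

For a sample of height $H\ge1$ with $\sqrt2/2<\beta<1$, and with $\alpha=\log_2(1/\beta^2)$,

$$\frac{p-p^2}{n}+\left[\frac1{n^\alpha}-\frac2n\right]\frac{\beta\sqrt2\,(p_A-p_B)^2}{32(\beta\sqrt2-1)}\;\le\;\operatorname{Var}(\hat p)\;\le\;\frac{p-p^2}{n}+\frac{4\log_2n}{n^\alpha}\left(\frac{p_A-p_B}{1-\beta\sqrt2}\right)^2$$

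The lower bound is displayed in [3] with $p_A-p_B$ in place of its square. The argument given there produces the square, and without it the inequality is false (Appendix B).

Theorem 3.1 also shows that the logarithm is unnecessary.

**Corollary 3.1**

Under the assumptions of Theorem 3.2,

$$\frac{(p_A-p_B)^2}{16\,n^\alpha}\;\le\;\operatorname{Var}(\hat p)-\frac{p-p^2}{n}\;\le\;\frac{2(p_A-p_B)^2}{(2\beta^2-1)\,n^\alpha}$$

For example, take the values $c=0.1$, $p_A=0.3$, and $p_B=0.1$ used in [3], and let $H=8$, so that $n=511$. Consider the design effect, the ratio of $\operatorname{Var}(\hat p)$ to $(p-p^2)/n$. Theorem 3.2 places it between about 1.5 and 4800, and Theorem 3.1 between about 1.9 and 8.1. By Lemma 3.1 its value is about 3.9. In other words, these 511 participants are worth about 130 independent draws.

## 4. CONCLUSION

### 4.1. Summary

The original proof of Theorem 3.2 depends on four preliminary results: Lemmas 3.1, 3.3, and 4.1 and Theorem 4.1 of [3]. The last of these is a combinatorial estimate with separate cases for even and odd distances. Here all four are replaced by the expansion of one square, equation (A3) below. Since that step is an identity, the shorter argument also gives sharper bounds.

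The analysis in [4] covers many more networks and trees, but needs the spectral decomposition and separate upper and lower estimates for the generating function of distances. Its quick lower bound from the diameter of the tree gives the exponent $\alpha$, though not the factor $1/(\beta\sqrt2-1)$ in Theorem 3.2. In our proof both bounds, including this factor, come from the same series.

### 4.2. Implications and open directions

*More coupons.* If each participant recruits $d$ others, the square has $d$ branches in place of two. In the notation of Appendix A, the same expansion gives

$$v_h=p-p^2+d\,v_{h-1}+\delta^2\left[2d\,m_h+d(d-1)m_h^2\right]$$

where now $m_h=\sum_{j=1}^h d^{j-1}\beta^j$. The exact variance for a complete three-coupon tree is therefore just as easy to compute.

*Assumptions.* The recursion relies on each branch being a smaller copy of the whole sample. Sampling without replacement destroys this property, as does stopping a random recruitment tree at a fixed sample size. It would be useful to have equally simple estimates for those designs.

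## APPENDIX A: PROOFS

Throughout, we write

$$\delta=\frac{p_A-p_B}{2},\qquad \rho=2\beta^2,\qquad G=\sum_{h=1}^H\rho^h,\qquad R=\operatorname{Var}(\hat p)-\frac{p-p^2}{n}$$

and we restate each result in this notation.

**Lemma 3.1**

For $H\ge1$ and $0<\beta<1$,

$$R=\frac{\delta^2(n+1)}{n^2}\sum_{h=1}^H\frac{m_h(m_h+2)}{2^h}$$

*Proof*

Let $g(x)=1-p$ if $x$ is infected and $g(x)=-p$ otherwise. Let $\sigma$ equal $1$ on $A$ and $-1$ on $B$. The average of $g$ is $\delta$ on $A$ and $-\delta$ on $B$. So by (1), if $Y$ is a recruit of $x$,

$$\mathbb E\,g(Y)=\delta\beta\,\sigma(x),\qquad \mathbb E\,\sigma(Y)=\beta\,\sigma(x)\tag{A1}$$

Let $S_h$ be the sum of $g$ over a sample of height $h$, and set $v_h=\mathbb E S_h^2$. Every participant is uniformly distributed, so $\mathbb ES_h=0$, $v_0=p-p^2$, and $\operatorname{Var}(\hat p)=v_H/n^2$.

For $h\ge1$, split the sample at the seed:

$$S_h=g(X_0)+S'+S''$$

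Here $S'$ and $S''$ are the sums over the two branches, each consisting of one recruit of the seed and all of that recruit's descendants. Since these recruits are uniformly distributed, $S'$ and $S''$ each have the distribution of $S_{h-1}$. They are independent given $X_0$.

By repeated use of (A1), the value of $g$ at a member of wave $j\ge1$ has conditional mean $\delta\beta^j\sigma(X_0)$ given the seed. Each branch contains $2^{j-1}$ members of wave $j$, so

$$\mathbb E(S'\mid X_0)=\mathbb E(S''\mid X_0)=\delta\,m_h\,\sigma(X_0)\tag{A2}$$

Since $\mathbb E[g(X_0)\sigma(X_0)]=\delta$ and $\sigma^2=1$, it follows that

$$\mathbb E[g(X_0)S']=\mathbb E[g(X_0)S'']=\delta^2m_h,\qquad \mathbb E[S'S'']=\delta^2m_h^2$$

Expanding $S_h^2$ therefore gives

$$v_h=p-p^2+2v_{h-1}+2\delta^2m_h(m_h+2)\tag{A3}$$

Iterating from $v_0=p-p^2$, we obtain

$$v_H=n(p-p^2)+\delta^2\sum_{h=1}^H2^{H+1-h}\,m_h(m_h+2)$$

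Now divide by $n^2$ and use $2^{H+1}=n+1$. $\square$

**Theorem 3.1**

For $H\ge1$ and $\sqrt2/2\le\beta<1$,

$$\frac{(p_A-p_B)^2}{8n}\,G\le R\le\frac{(p_A-p_B)^2}{n}\,G$$

*Proof*

Fix $h\ge1$ and let $t=(2\beta)^h$, so that $t^2=2^h\rho^h\ge2$. Summing the series that defines $m_h$ gives $m_h=\kappa(t-1)$, where

$$1\le\kappa=\frac{\beta}{2\beta-1}\le1+\frac{\sqrt2}{2}<\sqrt3$$

Hence $t\le m_h+1\le\sqrt3\,t$. Since $m_h(m_h+2)=(m_h+1)^2-1$ and $t^2-1\ge t^2/2$,

$$\frac{\rho^h}{2}\le\frac{m_h(m_h+2)}{2^h}\le3\rho^h$$

Substitute these bounds into Lemma 3.1, and use $1\le(n+1)/n\le\frac43$ and $4\delta^2=(p_A-p_B)^2$. $\square$

**Theorem 3.2**

For $H\ge1$ and $\sqrt2/2<\beta<1$, with $r=\beta\sqrt2$,

$$\left[\frac1{n^\alpha}-\frac2n\right]\frac{r\,(p_A-p_B)^2}{32(r-1)}\le R\le\frac{4\log_2n}{n^\alpha}\cdot\frac{(p_A-p_B)^2}{(r-1)^2}$$

*Proof*

Here $\rho=r^2=2^{1-\alpha}$ lies strictly between 1 and 2. Since $H\le\log_2n\le H+1$,

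$$\rho^H\le n^{1-\alpha}\le\rho^{H+1}\tag{A4}$$

Thus $G\le H\rho^H\le n^{1-\alpha}\log_2n$. The upper bound follows from Theorem 3.1, because $4/(r-1)^2>1$.

For the lower bound, $r(r+1)<4$ and (A4) give

$$G=\frac{\rho^{H+1}-\rho}{(r+1)(r-1)}\ge\frac{r\,(\rho^{H+1}-\rho)}{4(r-1)}\ge\frac{r\,(n^{1-\alpha}-2)}{4(r-1)}$$

Multiply by $(p_A-p_B)^2/(8n)$ and apply Theorem 3.1. $\square$

**Corollary 3.1**

For $H\ge1$ and $\sqrt2/2<\beta<1$,

$$\frac{(p_A-p_B)^2}{16\,n^\alpha}\le R\le\frac{2(p_A-p_B)^2}{(\rho-1)\,n^\alpha}$$

*Proof*

We have $\rho^H\le G\le\rho^{H+1}/(\rho-1)$. By (A4) and $\rho<2$, this places $G$ between $n^{1-\alpha}/2$ and $2n^{1-\alpha}/(\rho-1)$. Now apply Theorem 3.1. $\square$

## APPENDIX B: THE SQUARE IN THE LOWER BOUND

For fixed $\beta$ and $H$, Lemma 3.1 shows that $R$ is exactly proportional to $(p_A-p_B)^2$. It cannot, then, be bounded below by a fixed positive multiple of $p_A-p_B$ as that difference decreases to zero.

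For a concrete case, let $N=20$, $c=0.05$, $p_A=0.3$, $p_B=0.1$, and $H=2$. Then $\beta=0.9$, $n=7$, $m_1=0.9$, and $m_2=2.52$, so

$$R=\frac{0.01\cdot8}{49}\left(\frac{2.61}{2}+\frac{11.3904}{4}\right)\approx0.0068$$

Without the square, the lower bound would require $R$ to be at least

$$\left[0.81^{\log_27}-\frac27\right]\frac{0.9\sqrt2\cdot0.2}{32(0.9\sqrt2-1)}\approx0.0078$$

The proof in [3] estimates a sum that is multiplied by $(p_A-p_B)^2$ in Lemma 4.1 of that paper. Theorem 3.2 is therefore the intended statement.
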